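# The Precision Exponent of the Gauss Transform

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fast Gauss transforms evaluate $N$ Gaussian kernel sums in $\mathbb R^D$ in time linear in $N$. To deliver $b$ correct bits, they handle about $b^D$ series terms per point, which costs about $b^{D+1}$ bit operations. In this paper we ask how much of this cost is inherent. Let $\gamma(D)$ be the infimum of the exponents $\gamma$ for which time $O(Nb^{\gamma})$ is possible. First, we show that $\gamma(D)\le D/2+1$ in every dimension. Second, we show that the coefficient $1/2$, at which series expansion and exhaustive evaluation balance, is not optimal: $\gamma(D)\le 0.499D+1.1$. Third, we prove that $\gamma(D)$ is within $4$ of the exponent of counting point–hyperplane incidences over finite fields. It follows that $\gamma(D)=\Theta(D)$ under a weak form of the Strong Exponential Time Hypothesis. The algorithms are deterministic and guarantee their error bounds for every dataset and bandwidth.

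## 1 Introduction

A Gaussian kernel density estimate with bandwidth $h$, built on a reference set $\mathcal R\subset\mathbb R^D$, is proportional to

$$G(q,\mathcal R)=\sum_{r\in\mathcal R}w_r\,e^{-\|q-r\|^2/(2h^2)}\tag{1}$$

with all weights $w_r$ equal to one. The *Gauss transform* is the task of evaluating (1) at every point of a query set $\mathcal Q$. We allow any weights with $|w_r|\le1$, allow repeated points, and rescale so that $h=1$.

The dual-tree fast Gauss transform of Lee, Gray and Moore [17] treats a query node and a reference node either exhaustively or by one of three series methods. Each series method uses $p^D$ terms, where the order $p$ grows with the required precision. Each point pays for all these terms when moments are formed or evaluated. For this reason the order in [17] is capped at $6$ in the plane, and at $1$ from dimension six on. We ask whether a cost of $p^D$ per point is necessary.

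### 1.1 The Cost of Precision in Gaussian Kernel Sums

**Definition 1.1 (Transform to $b$ bits).** Let $N=|\mathcal Q|+|\mathcal R|$ and $b\ge\max\{2,\log_2N\}$. Coordinates and weights are binary numbers with at most $3b$ digits on each side of the point. The task is to compute every $G(q,\mathcal R)$ with absolute error at most $2^{-b}$.

When $\mathcal Q=\mathcal R$ and the weights are one, we have $1\le G\le N$. The relative error criterion of [17] is then equivalent to this one, up to a constant factor in $b$.

**Definition 1.2 (Precision exponent).** $\gamma(D)$ is the infimum of all $\gamma$ such that a deterministic algorithm computes the transform to $b$ bits in dimension $D$ in time $O(Nb^\gamma)$.

Time is measured on a random access machine with words of logarithmic length, so the cost of long arithmetic is counted. The length of the output gives $\gamma(D)\ge1$.

### 1.2 Previous Approaches

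**Series expansions.** The fast Gauss transform [11], its plane-wave version [12], the improved transform [22] and the dual-tree transform [17] all use $b^{D}$ terms per point in the worst case, up to logarithmic factors. The sum-of-exponentials method [15] does the same for $D=1$. This corresponds to $\gamma(D)\le D+1$, the best bound we have found in the literature. Theoretical work on kernel sums and attention in low dimension [1, 13] leaves the exponent of $b$ as $O(D)$ or unspecified.

**Algebraic multipoint evaluation.** Pan, Reif and Tate [19] used fast polynomial arithmetic to lower the cost of precision in the planar multipole method. Kedlaya and Umans [16] evaluate multivariate polynomials by repeated Chinese remaindering. Numerical multipoint evaluation in nearly linear time is due to Moroz [18] in one variable, and to Ghosh, Harsha, Herdade, Kumar and Saptharishi [10] in several. Lemmas 3.1–3.3 adapt the technique of [10, 16]. We apply it to moment formation as well as evaluation, and we preserve the product structure of the kernel.

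**Structured matrix products.** Alman, Guan and Padaki [3] improve the usual depth-two circuits for Kronecker powers of a fixed matrix. Their saving shrinks as the matrix grows, and our matrix has about $b$ rows. We use instead the method of Alman and Vassilevska Williams [4] for computing selected entries of a thin matrix product.

**Lower bounds.** The conditional lower bounds for Gaussian kernel sums in [1, 2, 5] let the dimension grow with $N$. They do not address the cost of precision in a fixed dimension.

### 1.3 Our Contribution

We prove the upper bound

$$\gamma(D)\le \frac D2+1-\max\Big\{0,\frac{D-70}{871}\Big\}.\tag{2}$$

For $D=1,2,3,5$ this lowers the exponent from $2,3,4,6$ to $1.5,\,2,\,2.5,\,3.5$.

The bound $D/2+1$ has a short explanation. With modular arithmetic, a pair of nodes holding $n$ points pays for the $b^D$ terms once, instead of once per point. Exhaustive evaluation needs at most $n^2$ kernel values. The worse case for the cheaper of the two is $n\approx b^{D/2}$. To pass this balance we give a third method, which beats both near that node size.

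We then show that improving $\gamma(D)$ by more than an additive constant is equivalent to counting incidences over finite fields faster. This gives a conditional lower bound $\gamma(D)\ge cD$. It applies even to unit weights, $\mathcal Q=\mathcal R$ and relative error.

### 1.4 Structure of This Paper

Section 2 reduces the transform to pairs of adjacent nodes. Section 3 develops the algorithm and proves (2). Section 4 contains the equivalence and the lower bound. The Appendix proves the matrix lemma used in Section 3.

### 1.5 Notations

The $t$-th component of a vector $x$ is $x[t]$. For a multi-index $\alpha$ we write $x^\alpha=\prod_ix[i]^{\alpha[i]}$ and $|\alpha|=\sum_i\alpha[i]$, and $\alpha<d$ means that every component is less than $d$. Implied constants may depend on $D$ and on a fixed integer $u$ introduced below. The notation $\tilde O$ also hides powers of $\log b$.

## 2 Computational Technique

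### 2.1 Spatial Partition

Let $\rho$ be the power of two with $4b\le\rho^2<16b$. Divide $\mathbb R^D$ into a grid of boxes of side $\rho$. The query points in a box form a *query node* $Q$, and the reference points in a box form a *reference node* $R$. Two nodes are *adjacent* if their closed boxes meet. A trie on the box coordinates finds all nonempty nodes and adjacent pairs in time $O(Nb)$.

Points in nonadjacent nodes have kernel value at most $e^{-2b}\le2^{-2b-1}$, and we ignore such pairs. For each adjacent pair we will compute every $G(q,R)$, $q\in Q$, to within $|R|\,2^{-2b-1}$. The total error is then at most $N2^{-2b-1}\le2^{-b-1}$, which leaves room to round the results to $O(b)$ digits.

### 2.2 Interaction of Two Nodes

Fix an adjacent pair and put $n=|Q|+|R|$. Each point belongs to at most $3^D$ pairs, so the values of $n$ sum to $O(N)$.

Let $o$ be a common corner of the two boxes. Then $x=(q-o)/\rho$ and $y=(r-o)/\rho$ lie in $[-1,1]^D$, and

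$$w_re^{-\|q-r\|^2/2}=e^{-\rho^2\|x\|^2/2}\cdot\big(w_re^{-\rho^2\|y\|^2/2}\big)\cdot\prod_{t=1}^De^{\rho^2x[t]y[t]}.\tag{3}$$

Each of these $D+2$ factors has absolute value at most $e^{16b}$. Hence there is a constant $C=C(D)$ such that approximating each factor to within $2^{-Cb}$ approximates (3) to within $2^{-2b-1}$.

## 3 Modular Fast Gauss Transform

### 3.1 Mathematical Preliminaries

**Long arithmetic.** Products, quotients and exponentials can be computed to $s$ bits in time $s\log^{O(1)}s$ [8].

**Chinese remaindering.** The product of the primes up to $s$ is $2^{\Theta(s)}$. An integer of $O(s)$ bits can be reduced modulo all these primes in time $s\log^{O(1)}s$. An integer of absolute value less than half their product can be recovered from its residues in the same time [9, Chapter 10].

**Kronecker powers.** If a matrix has at most $\lambda$ rows and columns, its $k$-th Kronecker power can be applied to a vector with $O(k\lambda^{k+1})$ ring operations. This is Yates's algorithm, which applies the matrix along one axis at a time.

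### 3.2 Series Expansion with Integer Coefficients

Exact evaluation of a series of degree $b$ at a $b$-bit point produces about $b^2$ bits. We avoid this by treating a few rounded powers of the point as independent variables. Fix an integer $u\ge1$.

**Lemma 3.1 (Integer expansion of one factor).** *There are integers $d=\Theta(b^{1/u})$ and $\sigma=O(db)$, a polynomial*

$$P(\xi,\eta)=\sum_{\alpha<d}c_\alpha\,\xi^\alpha\eta^\alpha\qquad(\xi,\eta\in\mathbb Z^u)$$

*with integer coefficients of $O(db)$ bits, and a map $x\mapsto\hat x$ from $[-1,1]$ to vectors of $u$ integers of $O(b)$ bits, such that*

$$\big|2^{-\sigma}P(\hat x,\hat y)-e^{\rho^2xy}\big|\le2^{-Cb}\qquad\text{for all }x,y\in[-1,1].$$

*Computing $\hat x$ takes time $\tilde O(b)$, and computing $P$ takes time $\tilde O(db^2)$.*

*Proof.* Let $d$ be the least integer with $p=d^u\ge(C+48)b$. Truncating the exponential series after $p$ terms gives an error of at most

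$$\sum_{k\ge p}\frac{(16b)^k}{k!}\le2^{-p}e^{32b}\le2^{-Cb-1}.$$

Identify $k<p$ with its vector $\alpha$ of base-$d$ digits, so that $x^k=\prod_{i=0}^{u-1}(x^{d^i})^{\alpha[i]}$. For a precision $s$, choose integers $\hat x[i]$ and $a_\alpha$ with

$$|\hat x[i]|\le2^s,\qquad \big|2^{-s}\hat x[i]-x^{d^i}\big|\le2^{-s},\qquad\big|2^{-s}a_\alpha-\rho^{2k}/k!\big|\le2^{-s}.$$

Each monomial is a product of at most $2ud$ numbers in $[-1,1]$. These roundings therefore change the truncated series by at most $(2ud\,e^{16b}+p)2^{-s}$. This is at most $2^{-Cb-1}$ for some $s=O(b)$.

To clear denominators, set $c_\alpha=a_\alpha2^{2s(ud-|\alpha|)}$ and $\sigma=s+2sud$. The powers of $x$ are computed by repeated squaring, and the numbers $\rho^{2k}/k!$ by their recurrence, both with $O(b)$ guard digits. ∎

Round the second factor of (3) to $O(b)$ digits and scale it to an integer $\hat w_r$. What remains is to compute, for each $q\in Q$, the integer

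$$S(q)=\sum_{r\in R}\hat w_r\prod_{t=1}^DP\big(\widehat{x[t]},\widehat{y[t]}\big).\tag{4}$$

Since $|R|\le2^b$, it has $O(db)$ bits. Rescaling it and multiplying by the first factor of (3) gives the required approximation to $G(q,R)$.

### 3.3 Moving the Points to a Finite Grid

We now move the points to a grid with about $b$ positions per axis. The move is made by reduction modulo small primes, so it causes no error.

Let $\lambda\ge d$ be an integer of order $d\log b$, with a sufficiently large implied constant. Put $z=\lambda^u$, so that $b\le z=\tilde O(b)$. A *grid sum* is specified by:

- a prime $\ell\le\lambda$ and the set $E=\mathbb F_\ell^u$, which has at most $z$ elements;
- a kernel $T(x,y)=\sum_{\alpha<d}c_\alpha x^\alpha y^\alpha$ on $E\times E$, with $c_\alpha\in\mathbb F_\ell$;
- sets $A,B\subset E^D$ with $|A|+|B|\le n$, and weights $w_y\in\mathbb F_\ell$.

The task is to compute

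$$\sum_{y\in B}w_y\prod_{t=1}^DT(x[t],y[t])\qquad\text{for every }x\in A.\tag{5}$$

**Lemma 3.2 (Reduction to grid sums).** *The integers (4) can be computed from $\tilde O(d^2b)$ grid sums, with $\tilde O(d^2b\,(n+b))$ additional time.*

*Proof.* It suffices to find $S(q)$ modulo every prime $\pi$ up to a bound $O(db)$.

Fix $\pi$. Reduce all coordinates, weights and coefficients modulo $\pi$. Merge reference points that have become equal, adding their weights modulo $\pi$. At most $\pi^{uD}$ reference points remain.

Regard all these residues as integers in $[0,\pi)$, and let $S_\pi(q)$ be the value of (4) on them, computed over $\mathbb Z$. Then $S_\pi(q)\equiv S(q)\pmod\pi$, and

$$0\le S_\pi(q)\le\pi^{uD+1}\big(d^u\pi^{2ud+1}\big)^D=2^{O(d\log b)}.$$

So $S_\pi(q)$ is determined by its residues modulo the primes $\ell\le\lambda$. After equal points are merged again, the residues modulo one $\ell$ form a grid sum.

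There are $\tilde O(d^2b)$ pairs $(\pi,\ell)$. The reductions and reconstructions cost $\tilde O(d^2b)$ for each of the $n$ points and each of the $O(b)$ coefficients. ∎

### 3.4 Evaluating a Grid Sum

The first method is the modular form of a far-field to local translation. It forms moments, converts them, and evaluates the result.

**Lemma 3.3 (Full-grid evaluation).** *A grid sum can be computed in time $\tilde O(n+dz^D)$.*

*Proof.* Let $V$ be the $\ell\times d$ matrix with entries $V[x,k]=x^k$, where $0^0=1$. The matrix of (5) on the whole of $E^D$ is

$$V^{\otimes uD}\cdot\operatorname{diag}(c_\alpha)^{\otimes D}\cdot(V^{\mathsf T})^{\otimes uD}.$$

Place the weights on the grid and apply the three factors. By Yates's algorithm this takes $O(\lambda z^D)$ field operations. Then read off the entries in $A$. ∎

When $n\approx z^{D/2}$, Lemma 3.3 and exhaustive evaluation both cost about $z^D$. To do better we use the following lemma. Its method is due to Alman and Vassilevska Williams [4]. The constants are chosen for our application, and the Appendix gives a complete proof.

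**Lemma 3.4 (Selected entries of a thin product).** *Let $m\ge1$ and $n_1,n_2\ge e^{22.4m}$. Let $X$ and $Y$ be $n_1\times4^m$ and $4^m\times n_2$ matrices over a field. The entries of $XY$ in any prescribed set $W$ of positions can be computed with*

$$O\big(m^{O(1)}\,(n_1n_2\,e^{-0.2m}+|W|\,e^{1.12m})\big)$$

*field operations and table accesses.*

Suppose that $D>70$. Let $\omega$ be the largest number such that $D/2-\omega$ is an integer and $\omega\le(D-2)/68$. Then $\omega>(D-70)/68$. For $D\le70$ put $\omega=0$. In both cases define

$$m=\Big\lfloor\frac{\omega\ln z}{1.28}\Big\rfloor,\qquad Z=z^{D/2},\qquad n_-=Ze^{-0.1m},\qquad n_+=Ze^{0.1m}.\tag{6}$$

Thus $n_-n_+=z^D$ and $n_-=\Theta(z^{D/2-\omega/12.8})$.

**Lemma 3.5 (Batched evaluation).** *If $n_-<n<n_+$, a grid sum can be computed in time $\tilde O(n\,n_-)$.*

*Proof.* The range is empty unless $D>70$ and $m\ge1$. Tabulate $T$, which takes time $\tilde O(z^3)=\tilde O(n_-)$.

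Split the $D$ axes into three groups of sizes

$$D_0=D/2-\omega,\qquad D_1=\lfloor(D/2+\omega)/2\rfloor,\qquad D_2=\lceil(D/2+\omega)/2\rceil.$$

Write $x=(x_0,x_1,x_2)$ accordingly, and let $T_i=T^{\otimes D_i}$. Since $D/2-1\ge34\omega$, we have $D_1\ge(D/2+\omega-1)/2\ge17.5\,\omega$. Therefore $z^{D_2}\ge z^{D_1}\ge e^{22.4m}$.

Group the points $y\in B$ by $y_0$. Cut each group into batches of $4^m$ points, padding the last batch with zero weights. Since $\ln4>1.38$, the number of batches is at most

$$z^{D_0}+n4^{-m}\le2Ze^{-1.28m}.$$

For a batch with common part $y_0$, define

$$X[x_1,y]=w_y\,T_1(x_1,y_1),\qquad Y[y,x_2]=T_2(x_2,y_2).$$

Here $y$ runs over the batch, $x_1$ over $E^{D_1}$, and $x_2$ over $E^{D_2}$. Pad with zeros so that $X$ has $z^{D_1}$ rows and $Y$ has $z^{D_2}$ columns. The batch contributes exactly

$$T_0(x_0,y_0)\cdot(XY)[x_1,x_2]$$

to the sum (5) at $x$. We need at most $n$ entries of $XY$, out of $z^{D/2+\omega}=O(Ze^{1.28m})$.

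By Lemma 3.4 the batch costs $\tilde O(Ze^{1.08m}+ne^{1.12m})$. This also covers the $O(z^{D_2}4^m)$ operations that form $X$ and $Y$. The total over all batches is

$$\tilde O\big(Z^2e^{-0.2m}+nZe^{-0.16m}\big).$$

The first term is $n_-^2\le n\,n_-$, and the second is at most $n\,n_-$. ∎

### 3.5 Choosing the Best Method

As in [11, 17], the method for a pair of nodes is chosen by comparing costs.

> **Algorithm 1.** ModularFGT$(\mathcal Q,\mathcal R,b)$
>
> Form the nodes of Section 2.1 and the thresholds (6).
>
> For each adjacent pair $(Q,R)$, with $n=|Q|+|R|$:
> - If $n\le n_-$, evaluate every kernel value to $O(b)$ bits and sum.
> - If $n_-<n<n_+$, apply Lemma 3.2 and solve the grid sums by Lemma 3.5.
> - Otherwise, apply Lemma 3.2 and solve the grid sums by Lemma 3.3.
>
> For each query point, add the contributions of its adjacent reference nodes.

### 3.6 Basic Properties of the Algorithm

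**Theorem 3.6.** *Fix $D\ge1$ and $\delta>0$, and let $\gamma_0$ be the right side of (2). For sufficiently large $u$, Algorithm 1 computes the Gauss transform to $b$ bits in time $O(Nb^{\gamma_0+\delta})$. In particular,*

$$\gamma(D)\le\min\{D/2+1,\ 0.499D+1.1\}.$$

*If the points occupy $M$ boxes, the time is also $O\big(b^{1+\delta}(N+Mb^D)\big)$.*

*Proof.* The integers (4) are computed exactly. The error bound therefore follows from Section 2 and Lemma 3.1.

In the first branch a pair costs $\tilde O(bn^2)=\tilde O(b\,n\,n_-)$.

In the other two branches $n\,n_-\ge n_-^2\ge z\ge b$, so the additional time in Lemma 3.2 is $\tilde O(d^2b\,n\,n_-)$. Each grid sum costs $\tilde O(d\,n\,n_-)$. In the second branch this is Lemma 3.5. In the third it follows from Lemma 3.3, because $z^D=n_+n_-\le n\,n_-$.

Summing over the pairs gives $\tilde O(Nd^3b\,n_-)$. Here $d^3=O(b^{3/u})$ and $n_-=\tilde O(b^{D/2-\omega/12.8})$. Since $12.8\cdot68<871$, any $u>3/\delta$ gives the first bound.

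For the last bound, observe that a pair costs $\tilde O(d^3b\,(n+z^D))$ in every branch, and that there are $O(M)$ pairs. ∎

Thus, when the occupied boxes hold $b^D$ points on average, the cost is nearly linear in the number of output bits.

## 4 Lower Bounds

### 4.1 Incidences over Finite Fields

Let $\mathbb F$ be a field with $\ell$ elements, given by its characteristic and an irreducible polynomial. Let $A,B\subset\mathbb F^D$ be sets with $n=|A|+|B|$. The *incidence problem* is to compute

$$H(a,v)=\#\{a'\in B:\langle a,a'\rangle=v\}\qquad\text{for all }a\in A,\ v\in\mathbb F.$$

Let $\iota(D)$ be the infimum of all $\iota$ such that a deterministic algorithm does this in time $O(n\ell^\iota)$ for all finite fields. The size of the output gives $\iota(D)\ge1$.

We first show that Gaussian sums of moderate precision determine exact power sums of high degree.

**Lemma 4.1 (Extracting power sums).** *Let $A,B$ be lists of $n$ vectors in total from $\mathbb Z^D$, with entries of absolute value at most $2^t$. Let $k\ge2$ and $t\ge\log_2(nk)$. The integers*

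$$S_j(a)=\sum_{a'\in B}\langle a,a'\rangle^j\qquad(a\in A,\ 0\le j\le k)$$

*can be computed from $O(k^2)$ Gauss transforms with $n$ points, unit weights and $b=O(kt)$. The additional time is $\tilde O(nk^4t)$.*

*Proof.* Choose a power of two $\Lambda=2^{O(t)}$ that bounds all the Euclidean norms. For $a\in A$ consider the entire function

$$F(\xi,\eta)=\sum_{a'\in B}\exp\Big(\frac{\xi\eta\langle a,a'\rangle}{\Lambda^2}-\frac{\eta^2\|a'\|^2}{2\Lambda^2}\Big).$$

For real arguments it equals $e^{\xi^2\|a\|^2/(2\Lambda^2)}\,G(\xi a/\Lambda,\ \eta B/\Lambda)$. Its Taylor coefficient at $\xi^j\eta^j$ is $S_j(a)/(j!\Lambda^{2j})$. On the complex unit bidisc $|F|\le ne^{3/2}<5n$, so every Taylor coefficient has absolute value at most $5n$.

Put $p=4k$ and $\tau=2^{-C't}$, where $C'$ is a large integer constant. In particular $\tau p\le1/2$. Use $p^2$ transforms to evaluate $F(\tau\theta,\tau\theta')$ to within $(\tau p)^p$, for all $\theta,\theta'\in\{0,\dots,p-1\}$ and all $a\in A$. This needs $b=O(kt)$.

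At these nodes, the Taylor terms of degree at least $p$ in either variable have total absolute value at most

$$10n\,(\tau p)^p/(1-\tau p)^2\le40n(\tau p)^p.$$

The remaining terms form a polynomial in $(\theta,\theta')$ of degree less than $p$ in each variable. We know its values at the nodes to within $41n(\tau p)^p$.

Every coefficient of a Lagrange basis polynomial on $\{0,\dots,p-1\}$ has absolute value at most $p!\le p^{p-1}$. Interpolation therefore recovers each coefficient of our polynomial to within $41np^{3p}\tau^p$. The coefficient at $\theta^j\theta'^j$ is $S_j(a)(\tau/\Lambda)^{2j}/j!$. So the error in $S_j(a)$ is at most

$$41np^{12k}\,k!\,(\Lambda\tau)^{2k}\le\big(41np^{13}\Lambda^2\tau^2\big)^k.$$

For large $C'$ this is less than $1/2$, and rounding gives $S_j(a)$ exactly.

Each of the $O(nk)$ answers is a linear combination of $p^2$ numbers of $O(kt)$ bits. This gives the stated additional time. ∎

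**Theorem 4.2.** *For every $D$, we have $\iota(D)-4\le\gamma(D)\le\iota(D)+3$.*

*Proof. Incidences from Gaussian sums.* Write $\mathbb F=\mathbb F_\pi[X]/(\varphi)$, with $\varphi$ monic of degree $s$ and $\ell=\pi^s$. Lift $\varphi$ and all field elements to integer polynomials with coefficients in $[0,\pi)$. Put $\kappa=sD+1$, and let

$$\Gamma=\mathbb Z[X]/(\pi^\kappa,\varphi),\qquad U(\zeta)=\big(1-\zeta^{(\ell-1)\kappa}\big)^\kappa .$$

This is modulus amplification in the style of [6]. The ring $\Gamma$ is a free module over $\mathbb Z/\pi^\kappa$ with basis $1,X,\dots,X^{s-1}$, and $\Gamma/\pi\Gamma=\mathbb F$.

If $\zeta\in\pi\Gamma$, then $\zeta^\kappa=0$, so $U(\zeta)=1$. Otherwise $\zeta^{\ell-1}\in1+\pi\Gamma$, so $U(\zeta)=0$. Hence

$$H(a,v)=\sum_{a'\in B}U(\langle a,a'\rangle-v)\quad\text{in }\Gamma.\tag{7}$$

Since $H(a,v)\le\ell^D<\pi^\kappa$, this identity determines the integer $H(a,v)$.

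The degree of $U$ is $k=(\ell-1)\kappa^2=\tilde O(\ell)$. So (7) is a known linear combination of the polynomials

$$S_j(a)=\sum_{a'\in B}\langle a,a'\rangle^j\in\mathbb Z[X],\qquad j\le k.$$

These have degree at most $2sk$. We substitute $X=0,1,\dots,2sk$, apply Lemma 4.1 to each resulting integer instance, and interpolate in $X$.

The substituted entries are at most $s\pi(2sk)^s$, and $n\le2\ell^D$. We may therefore take $t=O(\log^2\ell)$. In all we use $\tilde O(\ell^3)$ transforms with $b=\tilde O(\ell)$, and $\tilde O(n\ell^5)$ additional time. Thus

$$\iota(D)\le\max\{\gamma(D)+3,\ 5\}\le\gamma(D)+4.$$

*Gaussian sums from incidences.* In (3), replace the whole product $e^{\rho^2\langle x,y\rangle}$ by its Taylor polynomial of degree $O(b)$ in $\langle x,y\rangle$. Round the coefficients to $O(b)$ digits. The estimates in Lemma 3.1 apply with $16Db$ in place of $16b$, using $|\langle x,y\rangle|\le D$.

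Clearing denominators leaves sums $\sum_r\hat w_rP(\langle x',y'\rangle)$. Here $x',y'\in\mathbb Z^D$ have $O(b)$ bits, and $P$ is a univariate integer polynomial of degree $O(b)$ with coefficients of $O(b^2)$ bits.

Apply the two rounds of remaindering from Lemma 3.2. The first uses the primes $\pi=O(b^2)$. After merging and lifting, the sums have $O(b\log b)$ bits, so the second uses the primes $\ell=O(b\log b)$. This gives $\tilde O(b^3)$ problems of the form $\sum_{a'}w_{a'}P(\langle a,a'\rangle)$ over prime fields. The values of all the reduced polynomials are tabulated once, in time $\tilde O(b^4)$, by fast univariate multipoint evaluation [9].

In each problem, split the weights into their $O(\log\ell)$ binary digits. For one digit the required sum is $\sum_vP(v)H(a,v)$, where $B$ is the set of points whose digit is one. The total time is $O(Nb^{\iota(D)+3+\delta})$ for every $\delta>0$. ∎

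### 4.2 Linear Growth of the Exponent

The hypothesis below follows from the Strong Exponential Time Hypothesis, which asserts it for every $\eta<1/2$.

**Theorem 4.3.** *Suppose there are $k$ and $\eta>0$ such that $k$-SAT on $n_0$ variables cannot be decided in deterministic time $O(2^{(1/2+\eta)n_0})$. Then there is $c>0$ such that $\gamma(D)\ge cD$ for every $D$.*

*Proof.* By the sparsification lemma [14], a $k$-CNF formula is a disjunction of at most $2^{\eta n_0/4}$ formulas with at most $c_0n_0$ clauses each. These can be listed in time $2^{\eta n_0/4}n_0^{O(1)}$, and $c_0$ depends only on $k$ and $\eta$.

Take one such formula. Following [20], split its variables into two halves. Represent an assignment to a half by the $0/1$ vector of the clauses it does not satisfy. The formula is satisfiable exactly when some vector $x$ from the first half and some vector $y$ from the second have disjoint supports.

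We detect such a pair by a character sum; related reductions to counting over $\mathbb F_2$ appear in [21]. Cut the coordinates into $g\le\eta n_0/4+1$ blocks of length $\beta=\lceil4c_0/\eta\rceil$, padding with zeros. For block $i$, let $f(x_i)\in\mathbb F_2^{2^\beta}$ be the unit vector indexed by $x_i$. Let $f'(y_i)$ be the indicator vector of the strings whose support meets that of $y_i$. For $\theta\in\mathbb F_2^g$ put

$$x^\theta=(\theta_if(x_i))_{i\le g},\qquad y'=(f'(y_i))_{i\le g}.$$

Then

$$2^{-g}\sum_\theta(-1)^{\langle x^\theta,y'\rangle}=\begin{cases}1&\text{if }x,y\text{ have disjoint supports},\\0&\text{otherwise.}\end{cases}\tag{8}$$

These vectors have length at most $c_1n_0$, where $c_1$ does not depend on $D$. Let $s=\lceil c_1n_0/D\rceil$ and $\mathbb F=\mathbb F_{2^s}$. Read $x^\theta$ as a vector $a\in\mathbb F^D$ using a basis of $\mathbb F$ over $\mathbb F_2$. Read $y'$ as $a'\in\mathbb F^D$ using the trace-dual basis. Then $\langle x^\theta,y'\rangle=\operatorname{Tr}\langle a,a'\rangle$.

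The sum of $(-1)^{\langle x^\theta,y'\rangle}$ over the distinct vectors $y'$ is therefore $\sum_v(-1)^{\operatorname{Tr}v}H(a,v)$. By (8), $2^g$ incidence problems decide the formula. For every $\delta>0$ the total time is

$$2^{(1/2+\eta/2)n_0}\cdot2^{c_1n_0(\iota(D)+\delta)/D}\cdot n_0^{O(1)}.$$

The hypothesis forces $\iota(D)\ge\eta D/(2c_1)$. Theorem 4.2 and $\gamma(D)\ge1$ give $\iota(D)\le5\gamma(D)$. So $c=\eta/(10c_1)$ works. ∎

The transforms in Lemma 4.1 have unit weights, and their points lie in a ball of radius $h/2$. Moreover, for $q\in\mathcal Q$,

$$G(q,\mathcal R)=G(q,\mathcal Q\uplus\mathcal R)-G(q,\mathcal Q).$$

Theorem 4.3 therefore also holds for evaluating a kernel density estimate at its own sample points with a relative error guarantee.

## 5 Conclusion

A Gauss transform does not have to pay for $p^D$ terms at every point. About $p^{D/2}$ operations on $b$-bit numbers per point suffice in every dimension, and polynomially fewer suffice when $D>70$. Under the hypothesis of Theorem 4.3, the exponent must still grow linearly with $D$.

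We have not determined the rate of this growth, and the constant in the lower bound is not explicit. By Theorem 4.2, the rate is that of incidence counting over finite fields. The results are asymptotic in the precision. We have not implemented the algorithm, and we do not expect it to compete at machine precision.

## Appendix: Computing Selected Entries of a Thin Product

We prove Lemma 3.4, following the idea of [4].

**A bilinear identity.** Take *outer* variables $x_i,y_j$ for $i,j\le3$ and *inner* variables $f_{ij},g_{ij}$ for $i,j\le2$. Extend $f$ to a $3\times3$ matrix with zero third column and zero column sums. Extend $g$ to a $3\times3$ matrix with zero third row and zero row sums. Expanding the products gives Schönhage's identity

$$\sum_{i,j\le3}(x_i+f_{ij})(y_j+g_{ij})-\Big(\sum_ix_i\Big)\Big(\sum_jy_j\Big)=\sum_{i,j\le2}f_{ij}g_{ij}.\tag{9}$$

Let $\Sigma$ consist of the nine pairs $(i,j)$ and a star. Define linear forms in the seven left and seven right variables by

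$$\phi_{ij}=x_i+f_{ij},\qquad\psi_{ij}=y_j+g_{ij},\qquad\phi_*=-\sum_ix_i,\qquad\psi_*=\sum_jy_j.$$

Put $L=19m$. For $v\in\Sigma^L$ let $\phi_v=\bigotimes_t\phi_{v[t]}$ and $\psi_v=\bigotimes_t\psi_{v[t]}$. These act on arrays $\mathbf a$ and $\mathbf b$ indexed by strings of $L$ left and $L$ right variables. Write $v\le w$ if $v$ agrees with $w$ wherever $w$ has no star, and set

$$\beta_w(\mathbf a,\mathbf b)=\sum_{v\le w}\phi_v(\mathbf a)\,\psi_v(\mathbf b).\tag{10}$$

The bilinear form $\beta_w$ is a tensor product. Its factor at a star is the right side of (9), and its factor at $(i,j)$ is $\phi_{ij}\psi_{ij}$.

Suppose that $\mathbf a$ and $\mathbf b$ are supported on strings with exactly $m$ inner letters. Index such a string by its set $S$ of inner positions, its outer letters $I\in\{1,2,3\}^{18m}$, and its inner letters $\mu$, which take $4^m$ values.

Let $w$ have star set $S$ with $|S|=m$, and let its other letters spell $(I,J)$. A pair of strings contributing to $\beta_w$ must have equal inner letters on $S$. These are all their inner letters, so their remaining letters must be $I$ and $J$. Hence

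$$\beta_w(\mathbf a,\mathbf b)=\sum_\mu\mathbf a[S,I,\mu]\,\mathbf b[S,J,\mu].\tag{11}$$

**Tiling the product.** Let $K=\big\lfloor\binom Lm^{1/2}\big\rfloor$ and $\nu=K3^{18m}$. Choose distinct $m$-sets $S_{kl}$ for $k,l\le K$. We have

$$\binom{19m}m\ge\frac{(19^{19}/18^{18})^m}{19m+1},\qquad19\ln19-18\ln18+18\ln9>43.467.$$

Thus $\nu=\Omega(e^{21.73m})$. Also $\nu\le10^{L/2}\le\min\{n_1,n_2\}$.

Cut $X$ into bands of $\nu$ rows and $Y$ into bands of $\nu$ columns, padding with zeros. Index the rows of a band by $(k,I)$ and the columns of a band by $(l,J)$. Set

$$\mathbf a[S_{kl},I,\mu]=X[(k,I),\mu],\qquad\mathbf b[S_{kl},J,\mu]=Y[\mu,(l,J)],$$

and set all other entries to zero. By (11), each entry in the corresponding $\nu\times\nu$ tile of $XY$ equals some $\beta_w$ with $m$ stars.

The array $\mathbf a$ depends only on the row band, and $\mathbf b$ only on the column band. For each band we tabulate all the values $\phi_v(\mathbf a)$ or $\psi_v(\mathbf b)$ by Yates's algorithm, using $O(L10^L)$ operations. Since $10^L\le e^{43.75m}$, the total is

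$$O\big(L(n_1+n_2)e^{22.02m}\big)=O\big(L\,n_1n_2\,e^{-0.2m}\big).$$

**Computing the wanted entries.** Let $W'$ be the set of strings for the wanted entries of one tile. Let $\mathcal D$ be the set of all $v$ with $v\le w$ for some $w\in W'$. We list $\mathcal D$ by a graph search that replaces one star at a time, and store $\phi_v(\mathbf a)\psi_v(\mathbf b)$ at each $v\in\mathcal D$.

Now take $t=1,\dots,L$ in turn. At each $v\in\mathcal D$ with a star in position $t$, add the nine values stored at the strings obtained by replacing that star. All these strings lie in $\mathcal D$. After step $t$, the value at $v$ is the sum of the initial values over those $v'\le v$ that agree with $v$ beyond position $t$. So the last step yields (10). This is the trimmed transform of [7], and it costs $|\mathcal D|\,L^{O(1)}$.

**Counting the strings.** A string in $\mathcal D$ with at least $3m/4$ stars arises from some $w\in W'$ by replacing at most $m/4$ stars. For each $w$, the number of ways to do this is

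$$\sum_{i\le m/4}\binom mi9^i\le27^{m/4}\Big(1+\frac9{27}\Big)^m=\big(4\cdot3^{-1/4}\big)^m\le e^{1.12m}.$$

The number of strings in all of $\Sigma^L$ with fewer than $3m/4$ stars is

$$\sum_{i<3m/4}\binom Li9^{L-i}\le\Big(\frac83\Big)^{3m/4}\Big(9+\frac38\Big)^{19m}\le e^{43.26m}=O\big(\nu^2e^{-0.2m}\big).$$

Hence $|\mathcal D|=O(|W'|e^{1.12m}+\nu^2e^{-0.2m})$. Summing over the at most $4n_1n_2/\nu^2$ tiles proves the lemma. ∎

## References

1. J. Alman, T. Chu, A. Schild, and Z. Song. Algorithms and hardness for linear algebra on geometric graphs. *FOCS*, 2020.
2. J. Alman and Y. Guan. Finer-grained hardness of kernel density estimation. *CCC*, 2024.
3. J. Alman, Y. Guan, and A. Padaki. Smaller low-depth circuits for Kronecker powers. *SODA*, 2023.
4. J. Alman and V. Vassilevska Williams. Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs. Preprint, 2026.
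5. A. Backurs, P. Indyk, and L. Schmidt. On the fine-grained complexity of empirical risk minimization: kernel methods and neural networks. *NIPS*, 2017.
6. R. Beigel and J. Tarui. On ACC. *Computational Complexity*, 4, 1994.
7. A. Björklund, T. Husfeldt, P. Kaski, and M. Koivisto. Trimmed Moebius inversion and graphs of bounded degree. *Theory of Computing Systems*, 47, 2010.
8. R. P. Brent. Fast multiple-precision evaluation of elementary functions. *Journal of the ACM*, 23, 1976.
9. J. von zur Gathen and J. Gerhard. *Modern Computer Algebra*. Cambridge University Press, third edition, 2013.
10. S. Ghosh, P. Harsha, S. Herdade, M. Kumar, and R. Saptharishi. Fast numerical multivariate multipoint evaluation. *FOCS*, 2023. arXiv:2304.01191.
11. L. Greengard and J. Strain. The fast Gauss transform. *SIAM Journal on Scientific and Statistical Computing*, 12, 1991.
12. L. Greengard and X. Sun. A new version of the fast Gauss transform. *Documenta Mathematica*, Extra Volume ICM III, 1998.
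13. Z. Huang and G. Chen. Softmax attention with any temperature in fixed dimension: matching the best known maximum-inner-product bounds. arXiv:2611.06055, 2026.
14. R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 2001.
15. S. Jiang. A fast Gauss transform in one dimension using sum-of-exponentials approximations. arXiv:1909.09825, 2019.
16. K. S. Kedlaya and C. Umans. Fast polynomial factorization and modular composition. *SIAM Journal on Computing*, 40, 2011.
17. D. Lee, A. G. Gray, and A. W. Moore. Dual-tree fast Gauss transforms. arXiv:1102.2878, 2011.
18. G. Moroz. New data structure for univariate polynomial approximation and applications to root isolation, numerical multipoint evaluation, and other problems. *FOCS*, 2021.
19. V. Y. Pan, J. H. Reif, and S. R. Tate. The power of combining the techniques of algebraic and numerical computing: improved approximate multipoint polynomial evaluation and improved multipole algorithms. *FOCS*, 1992.
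20. R. Williams. A new algorithm for optimal 2-constraint satisfaction and its implications. *Theoretical Computer Science*, 348, 2005.
21. R. Williams. Counting solutions to polynomial systems via reductions. *SOSA*, 2018.
22. C. Yang, R. Duraiswami, N. A. Gumerov, and L. Davis. Improved fast Gauss transform and efficient kernel density estimation. *ICCV*, 2003.
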